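# Exactly how much of your time does debate need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In AI safety via debate, a judge decides a hard question by inspecting a small part of an argument between two provers. Brown-Cohen, Irving, Marshall, Newman, Piliouras and Szegedy measure this cost by the *Debate Query Complexity* (DQC). They show that a function of $n$ variables with a circuit of size $s$ has $DQC(f)\le \log s+3$: the judge reads the name of one gate and then checks that gate. We ask what the true worst-case cost is, and find that it is
$$\big\lceil \log\max\{4n,\;s+n\}\pm o(1)\big\rceil .$$
A circuit of superlinear size can therefore be judged with essentially the number of queries needed to name one of its gates. At the other end, parity is essentially as hard as any circuit with at most $3n$ gates. Parity, which needs about $\log n+2$ queries, is also essentially as hard as SAT, TQBF and every language decidable in space $o(\sqrt n)$. Hence a lower bound of $\log n+6$ for a language in $\mathsf P$, proposed as a route to linear circuit lower bounds, would separate $\mathsf P$ from $\mathsf{NC}$. Finally, outside a sparse set of input lengths, the hardest function has DQC exactly $n+1-\lceil\log n\rceil$.

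## 1 Introduction

Debate [1] is a proposal for supervising AI systems on tasks that the supervisor cannot carry out alone. Two models argue for opposite answers and a human picks the winner. The human's attention is the scarce resource, so one would like to know how little of it is enough.

Brown-Cohen et al. [2] formalised this as the **Debate Query Complexity** $DQC(f)$, the number of input and transcript bits that a deterministic verifier must read to decide $f$. They proved that $O(\log n)$ queries capture $\mathsf{PSPACE/poly}$. For a function that depends on all $n$ variables and has a circuit of size $s$, they proved
$$\log n\;\le\; DQC(f)\;\le\;\lceil\log s\rceil+3 .$$
The upper bound uses *cross-examination* [3, 4]. One prover lists the values of all gates, the other names a gate, and the verifier reads that name and three values.

Additive constants in these bounds matter, because each query corresponds to a factor of two in circuit size. For this reason [2] proposes $DQC(f)\ge\log n+6$ as a target: it would give a circuit lower bound of $8n$. However, neither bound above was known to be tight for any relation between $s$ and $n$. We ask: *exactly how many queries does the hardest circuit of size $s$ require?*

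Our main result answers this over the whole range of sizes.

**Theorem.** *There is a constant $C$ such that the following holds for all large $n$ and all $n+1\le s\le 2^n/n$. Let $M=\max\{4n,\,s+n\}$. The largest value of $DQC(f)$, over functions of $n$ variables with circuits of size at most $s$, lies between*
$$\Big\lceil\log M-C\,\frac{\log\log M}{\log M}\Big\rceil\qquad\text{and}\qquad\Big\lceil\log M+C\,\frac{\log\log M}{\log M}\Big\rceil .$$
*This holds both for AND/OR circuits with free negations and for circuits with arbitrary binary gates.*

The answer is thus exactly $\lceil\log M\rceil$, unless $M$ is within a factor $1\pm o(1)$ of a power of two.

The upper bound uses the verifier's decision tree as a memory. A tree of depth $\ell$ has about $2^\ell$ query nodes, and the *name* of the variable queried at a node is a string of about $\ell$ bits. We store the wiring of the circuit in these names. The provers hold a debate of only $o(s)$ bits, which ends in a dispute about one bit of the input or of the wiring. The verifier is then steered to the node that holds this bit.

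The formula can be read off from this picture. Each input takes up four leaves, which gives $4n$. Each input also costs two names, and the wiring needs about $s-n$ names, which gives $s+n$. Our lower bound shows that both costs are unavoidable.

The same construction bears on the programme of proving circuit lower bounds through DQC. The trivial bound $\log n$ can be raised to $\log(n-1)+2$, for parity. Any further constant improvement for a language in $\mathsf P$, beyond rounding, would prove $\mathsf P\ne\mathsf{NC}$ (Corollary 13). For SAT and TQBF no such improvement is true (Theorem 12).

Other work on cheap verification of debates counts different resources. Probabilistically checkable debates [5, 6] have a randomised verifier that is not charged for reading the input. Doubly-efficient protocols [4, 7] count calls to a human-judgement oracle. Our proofs build on several classical ideas: storing data in wiring (Lupanov [8]), bisecting a computation [9, 10], and checking a size-$s$ computation with $o(s)$ revealed values [11, 12, 13]. The new ingredients are the Packing Lemma (Lemma 6) and the Elimination Lemma (Lemma 10), which account for all but a vanishing fraction of the verifier's tree.

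**Organisation.** Section 2 fixes the model and records two standard facts. Sections 3 and 4 prove the upper and lower halves of the main theorem. Section 5 treats uniform classes and random functions. Section 6 lists open problems.

## 2 Definitions

Logarithms are to base two, and we write $\varepsilon(M)=\log\log M/\log M$.

A *debate* has a fixed sequence of transcript bits, each assigned in advance to Alice (Prover 0) or Bob (Prover 1). The bits are written in order, and both provers see the input $x\in\{0,1\}^n$ and all earlier bits. The outcome is a Boolean function of $x$ and the transcript. The debate *computes* $f$ if Alice can force outcome $0$ whenever $f(x)=0$, and Bob can force outcome $1$ whenever $f(x)=1$.

**Definition 1** (Debate Query Complexity [2]). A *verifier* for $f$ is a deterministic decision tree, querying input and transcript bits, that gives the outcome of a debate computing $f$. The least depth of a verifier for $f$ is $DQC(f)$.

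A transcript bit that is never queried is a vacuous quantifier, so it can be inserted or deleted freely. In particular, requiring the provers to alternate, as in [2], changes nothing. The *height* of a node in a complete tree is its distance from the leaves.

Circuits have fan-in two, and size is the number of binary gates. Our upper bounds allow all binary gates. The hard functions in our lower bounds use only AND and OR gates with free negations.

Our upper bounds pass through debates that end with a single look at the input or at a fixed table.

**Definition 2** (Lookup debate). A *$(t,D)$-lookup debate* consists of:

- a table $W\in\{0,1\}^D$ that does not depend on $x$;
- a transcript $\tau$ of at most $t$ bits;
- a circuit of size at most $t$ that maps $\tau$ to an address $a\in\{0,\dots,n+D\}$, in binary, and a bit $\sigma$.

The outcome is $\sigma$ plus, modulo two, entry $a$ of the list $(0,x_1,\dots,x_n,W_1,\dots,W_D)$, indexed from zero.

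**Note:** The circuit sees neither $x$ nor $W$, so $t$ can be much smaller than $n$ and $D$.

### 2.1 Two basic facts

A *referee* is a fixed deterministic Turing machine that computes the outcome of a debate from a read-only tape holding $x$, a table $W$ and the transcript. A referee using space $S$ may start with $O(S)$ bits of parameters, such as the lengths of these strings, on its work tape. The first fact is the bisection game of [9, 10].

**Lemma 3.** *Suppose $f$ is computed by a debate with $t$ transcript bits, a table of $D$ bits, and a referee using space $S\ge\log(n+D+t)$. Then $f$ has an $(O(t+S^2),D)$-lookup debate.*

*Proof.* Encode configurations by strings of $O(S)$ bits, and let an ill-formed string be its own successor. We may assume that within $2^h$ steps, where $h=O(S)$, the referee enters and stays in a configuration determined by its output.

The provers first play the given debate. Alice then claims that the initial configuration leads in $2^h$ steps to the configuration for output $0$. In each of $h$ rounds she writes a middle configuration and Bob selects one half. If her claim is true she can keep it true, and if it is false Bob can keep it false.

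The final claim is that some $c'$ is the successor of some $c$. A circuit of size $O(S^2)$ extracts $c$ and $c'$. For each $b\in\{0,1\}$ it computes the bit $e_b$ indicating that the claim is false when the read-only head sees $b$. The outcome should be $e_b$ for the actual $b$.

If $e_0=e_1$, output address $0$ and $\sigma=e_0$. Otherwise, if the head is on the transcript, fetch $b$ with a multiplexer of size $O(t)$ and output address $0$ and $\sigma=e_b$. In the remaining case $e_b=b\oplus e_0$, so output the head's address in $x$ or $W$ and $\sigma=e_0$. ∎

The second fact is Shannon's counting argument [14].

**Lemma 4.** *For $u\ge1$, at most $(32(p+u))^u$ functions of $p$ variables have a verifier with at most $u$ query nodes.*

*Proof.* After deleting or adding unqueried bits, the transcript has exactly $u$ bits. There are $2^u$ ways to assign them to the provers. There are at most $4^u$ tree shapes, $2^{u+1}$ labellings of the leaves and $(p+u)^u$ labellings of the query nodes. These data determine the function. ∎

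## 3 Circuit Upper Bound

**Theorem 5.** *Let $n$ be large, let $f:\{0,1\}^n\to\{0,1\}$ have a circuit of size at most $s$, and let $M=\max\{4n,s+n\}$. Then*
$$DQC(f)\le\lceil\log M+O(\varepsilon(M))\rceil .$$

There are three steps. We first pack any lookup debate into a decision tree with almost no waste. We then give circuits lookup debates with $t=o(s)$. Finally, we show that a table of about $(s-n)\log s$ bits suffices.

### 3.1 The Packing Lemma

**Lemma 6** (Packing Lemma). *There is an absolute constant $C$ with the following property. If $f$ has a $(t,D)$-lookup debate, $\ell\ge C$, and*
$$\max\Big\{4n,\;2n+\frac D\ell\Big\}+Ct\;\le\;\Big(1-\frac{C\log\ell}{\ell}\Big)2^\ell, \tag{1}$$
*then $DQC(f)\le\ell$.*

*Proof.* The verifier will be steered by *control bits*, which Alice writes. Their correct values will be gates of a circuit $\Phi$ whose input is the transcript $\tau$ of the lookup debate. We will construct $\Phi$ with at most
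$$G=t+3\cdot2^\ell/\ell$$
gates. Let $K$ be the largest power of two with $8KG\le2^\ell$. For large $C$, (1) gives $2\le K\le\ell$. By maximality, $2^\ell/K<16G$.

**The debate.** The provers play the lookup debate, producing $\tau$. Alice writes a value for every gate of $\Phi$. Bob then writes the number of one of $K$ branches and the number of one gate.

**The tree.** The verifier first reads Bob's branch number. The last branch is the *audit*. There the verifier reads Bob's gate number and the three bits at that gate, and outputs $1$ exactly when they are inconsistent. An invalid gate number gives output $0$. Since $8G\le 2^\ell/K$, this fits within total depth $\ell$.

The other $K-1$ branches are *working branches*. They are complete trees reaching depth $\ell$, and each of their leaves outputs the last bit read. Their total number of leaves is
$$U=2^\ell-2^\ell/K\;\ge\;2^\ell-16t-48\cdot2^\ell/\ell. \tag{2}$$

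Put $d=\lceil\log\ell\rceil$ and $\lambda=\ell-(c+3)d$, where $c$ is an absolute constant fixed below. Call the subtrees of height $d$ in a working branch *cells*. Each level of a working branch above its cells has a single control bit, which all nodes on that level query.

A cell has $2^d-1$ positions for query nodes. For each working branch and each position, create a *pool* of $2^\lambda$ control bits, indexed by $\{0,1\}^\lambda$. All cells of the branch share these pools. A node in a cell queries one bit from the pool of its position. The index of that bit is the node's *name*.

We make one exception. The working branches contain $U/4$ nodes of height two, and $U/4\ge n$ by (1) and (2). The first $n$ of these are *input nodes*, and the $i$th queries $x_i$ in place of a control bit. The two children of an input node receive the same name, each in its own pool.

**Storing the table.** A *slot* is either the pair of children of an input node, or a query node of a cell that is neither an input node nor the child of one. Each slot has one name, which we are free to choose. The number of slots is
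$$U(1-2^{-d})-2n .$$
By (1) we have $D/\ell\le2^\ell$, so $\lceil D/\lambda\rceil\le D/\ell+O(2^\ell\log\ell/\ell)$. Hence, for large $C$, (1) and (2) show that there are at least $\lceil D/\lambda\rceil$ slots.

Order the slots by height and then from left to right. Cut $W$ into words of $\lambda$ bits, padding with zeros, and use the words in order as the names. This completes the tree.

**Steering.** For each pair $(a,\sigma)$ we now set the control bits so that, for every $x$, one *target* working branch outputs the outcome of the lookup debate and the others output $0$.

Every control bit not mentioned below is set to $0$. All nodes of height one query control bits, so the non-target branches do output $0$. If $a=0$, the target is the first branch, and all its control bits are set to $\sigma$.

Otherwise $a$ determines a node $v$. If $a$ points to $x_i$, then $v$ is the $i$th input node. If $a$ points to bit $j$ of the name of a slot, then $v$ is the node of that slot, or the common parent if the slot is a pair. The target is the branch containing $v$.

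No proper ancestor of $v$ is an input node. We can therefore lead the verifier from the top of the branch to $v$: set each level bit, and the whole pool of each proper ancestor within the cell, to the direction of $v$. At $v$ there are four cases.

1. *The address points to $x_i$.* Set the whole pool of the $0$-child to $\sigma$ and that of the $1$-child to $1\oplus\sigma$. The output is $x_i\oplus\sigma$.
2. *The slot is a pair.* In both children's pools, set the bit with index $w$ to $w_j\oplus\sigma$, for every $w$. The children have the same name, so the output is bit $j$ of that name plus $\sigma$, whichever child is reached.
3. *The slot is a single node of height one.* Set its pool by the same rule $w\mapsto w_j\oplus\sigma$.
4. *The slot is a single node of greater height.* Set its pool by the same rule. Set the pools of all positions in its $0$-subtree to $0$, and those in its $1$-subtree to $1$. The last bit read then equals the bit read at $v$, even if an input node is met on the way.

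**The size of $\Phi$.** The address $a$ has $O(\ell)$ bits. The case, the index $j$ and the path to $v$ are obtained from it by a division and $O(d)$ comparisons and subtractions. None of this depends on the contents of $W$. So each control bit is computed from $(a,\sigma)$ by its own circuit of at most $\ell^c$ gates, for an absolute constant $c$ that does not depend on the choice of $\lambda\le\ell$.

There are at most $K(\ell+2^d2^\lambda)\le3\ell^22^\lambda$ control bits. Together they need at most $3\ell^{c+2}2^\lambda\le3\cdot2^\ell/\ell$ gates. Adding the circuit that maps $\tau$ to $(a,\sigma)$ gives $\Phi$, with at most $G$ gates.

**Correctness.** If $f(x)=0$, Alice wins the lookup debate and reports $\Phi$ truthfully. The audit and all working branches then output $0$.

If $f(x)=1$, Bob wins the lookup debate. If Alice misreports a gate of $\Phi$, he selects the audit and the first such gate. Otherwise the control bits are correct, and he selects the target branch. In both cases the output is $1$. ∎

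### 3.2 Short Debates for Circuits

Listing every gate value would give $t\ge s$, which is too expensive in (1). We use a variant of the two-person pebble game of Dymond and Tompa [13], which builds on [11, 12]. Choosing a scale with few crossing wires is an idea from Valiant's depth reduction [15].

A *program* is a sequence of $N$ nodes, each of which is an input variable or a Boolean function of at most two earlier nodes. The last node is the output. A table $W$ *describes* the program if a fixed machine, given $W$ and $i$, computes the rule and the predecessors of node $i$ in space $O(\log N)$.

**Lemma 7.** *Let $N$ be large and $n,D\le N^2$. If $f$ has an $N$-node program described by a table of $D$ bits, then $f$ has an $(O(N\varepsilon(N)),D)$-lookup debate.*

*Proof.* Let $Q=\lceil\log N\rceil$ and $J=\lfloor\log_QN\rfloor-1$. For $1\le j\le J$, cut the nodes into consecutive *blocks* of length $Q^j$ and consecutive *segments* of length $Q^{j+1}$, where the last of each may be shorter. A wire *crosses at scale $j$* if it joins different blocks of the same segment.

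The partitions are nested, so each wire crosses at no more than one scale. Fix a scale $j$ at which at most $2N/J$ wires cross, and let $X$ be the set of their source nodes. Put $B=Q^j$. Since $BQ\le N$, the number of segments is $R=\lceil N/(BQ)\rceil\le2N/(BQ)$.

Alice is regarded as claiming at the outset that the output node has value $0$. The debate then runs as follows.

1. Alice claims a value for each node of $X$, in order.
2. The following exchange is repeated $R$ times. Bob names a block, and Alice claims values for all its nodes. Bob then names a node, and Alice claims values for its predecessors.

Messages are padded to fixed lengths, and an invalid name is read as the first block or node. A *violation* is a claim for a node, together with one claim for each of its predecessors, that contradicts the node's rule. For an input variable this means a claim that disagrees with $x$. The outcome is $1$ exactly when there is a violation.

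If $f(x)=0$, Alice tells the truth and there is no violation.

Suppose $f(x)=1$, so that her opening claim is false. In each exchange, Bob finds the earliest node with a false claim and names its block. After Alice replies, let $v$ be the earliest node with a false claim. It lies in that block, and Bob names it.

Each predecessor of $v$ in the same segment lies in that block or in $X$. It therefore already had a claim when $v$ was chosen, and that claim is true by the choice of $v$. After Alice's second reply, all predecessors of $v$ have claims. If each has a true claim, there is a violation. Otherwise there is now a false claim in a strictly earlier segment. The latter can happen at most $R-1$ times, so Bob obtains a violation.

Since $B\ge\log N$, the length of the transcript is at most
$$2N/J+R\,(B+O(\log N))=O(N/J+N/Q)=O(N\varepsilon(N)).$$
A referee with space $O(\log N)$ can test membership in $X$ by running through all wires. By counting, it can find the node to which any claim refers. It can therefore search all tuples of at most three claims for a violation. Lemma 3 completes the proof. ∎

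### 3.3 Describing the Wiring

A circuit has $2s$ wires, but the wires of a spanning tree can be described with $O(1)$ bits each. We use this standard saving in a form that also keeps the gates in topological order.

**Lemma 8.** *Let $f$ have a circuit with $n$ variables and $s\ge1$ gates, each of which has a path to the output. After renaming the variables, $f$ has a program with $2s+1$ nodes that is described by a table of*
$$(s-n+1)\lceil\log(2s+1)\rceil+O(s)$$
*bits.*

*Proof.* Explore the circuit depth-first from the output, writing tokens in postfix order.

- On first reaching a variable, write VAR.
- On first reaching a gate, explore its two inputs, then write GATE and its four-bit truth table.
- On reaching a vertex again, write COPY and the position of that vertex's token. The token has already been written, because the circuit is acyclic.

The initial call and each of the $2s$ wires produce one token. There are $s$ GATE tokens and $n$ VAR tokens, and hence $s-n+1$ COPY tokens. These tokens are the nodes of the program. Rename the variables so that the $i$th VAR token is $x_i$.

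The table lists the token types and truth tables in fields of constant width, followed by the COPY pointers in order. The variable of a VAR token and the pointer of a COPY token are found by counting earlier tokens of the same type.

A GATE token at position $i$ has second predecessor $i-1$. Its first predecessor is $i'-1$, where $i'<i$ is the largest position such that tokens $i',\dots,i-1$ include exactly one more non-GATE token than GATE tokens. All of this takes logarithmic space. ∎

*Proof of Theorem 5.* Discard the gates and variables with no path to the output, leaving $s'\le s$ gates and $n'\le n$ variables. If $s'$ is bounded by a constant, the verifier simply reads these variables. Otherwise, Lemmas 7 and 8 give a $(t,D)$-lookup debate with
$$t=O(M\varepsilon(M)),\qquad D\le(s'-n'+1)\log M+O(M).$$
For every $\ell\ge\log M$ we have
$$\max\{4n',\,2n'+D/\ell\}\le\max\{4n',\,s'+n'\}+O(M/\log M)\le M+O(M/\log M),$$
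and also $\log\ell/\ell\le\varepsilon(M)$. So (1) holds once $2^\ell\ge(1+C'\varepsilon(M))M$, for a large enough constant $C'$. Renaming variables does not affect DQC, and the theorem follows from Lemma 6. ∎

**Remark on the provers.** Given the circuit and $x$, both honest strategies run in polynomial time. They evaluate the circuit, simulate a logarithmic-space referee and evaluate $\Phi$. Compared with plain cross-examination, the saving in queries is paid for with more rounds.

## 4 A Matching Lower Bound

**Theorem 9.** *Let $n$ be large, let $n+1\le s\le2^n/n$, and let $M=\max\{4n,s+n\}$. Some $f:\{0,1\}^n\to\{0,1\}$ with an AND/OR circuit of size at most $s$ satisfies*
$$2^{DQC(f)}\ge(1-O(\varepsilon(M)))\,M .$$

Counting alone gives only about $s$. To get more, we use variables that cost a circuit one gate each but cost every verifier two query nodes and four leaves.

### 4.1 The Elimination Lemma

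**Lemma 10** (Elimination Lemma). *Let $f(y,z)=g(y)\oplus h(z)$, where $g$ is not constant, $z\in\{0,1\}^m$ and $m\ge1$. Suppose that flipping any one bit of $1^m$ changes the value of $h$. Let $\ell=DQC(f)$. Then:*

1. *$2^\ell\ge4m$;*
2. *the function $y\mapsto f(y,1^m)$ has a verifier with at most $2^\ell-1-2m$ query nodes.*

*Proof.* Take a verifier of depth $\ell$, and make it a complete tree by adding queries to a dummy transcript bit. A *$z$-node* is a node that queries some $z_i$. Call a node or leaf *live* if the path to it takes the $1$-edge out of every $z$-node that it passes.

Fix $i\in[m]$ and $b\in\{0,1\}$. Choose $y$ with $f(y,1^m)=b$. Let $x=(y,1^m)$, and let $x'$ be $x$ with $z_i$ flipped, so that $f(x')=1-b$. As in the proof of [2, Theorem 13], let Alice follow her winning strategy for the $0$-input among $x,x'$, while Bob follows his for the $1$-input.

On the resulting transcript the verifier outputs $b$ with input $x$ and $1-b$ with input $x'$. Its run on $x$ must therefore query $z_i$. *Charge* the pair $(i,b)$ to the first node where it does so. This node is live and has a live leaf with output $b$ below it.

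There are $2m$ charges in all. Only live $z$-nodes are charged, each at most twice. A node with only one live leaf below it is charged at most once.

For part 1, we show by induction that the subtree of a live node of height $k\ge1$ holds at most $2^{k-1}$ charges.

- If $k=1$, a charged node is a $z$-node and has one live leaf, so it holds one charge.
- If $k\ge2$ and the root is not a $z$-node, the two subtrees hold at most $2\cdot2^{k-2}$ charges.
- If $k\ge3$ and the root is a $z$-node, only one child is live. The total is at most $2+2^{k-2}\le2^{k-1}$.
- If $k=2$ and the root is a $z$-node, consider its live child. If the child is uncharged, the total is at most two. If it is charged, it is a $z$-node, so the whole subtree has a single live leaf. The root and the child are then charged at most once each.

At the root of the verifier this gives $2m\le2^{\ell-1}$.

For part 2, substitute $z=1^m$, which leaves a verifier for $f(y,1^m)$. The substitution removes each live $z$-node together with its $0$-subtree, and these sets are disjoint for different live $z$-nodes. At height $k$ such a set contains $2^{k-1}$ query nodes. This is at least the charge on the $z$-node, which is at most one when $k=1$ and at most two otherwise. So at least $2m$ of the $2^\ell-1$ query nodes are removed. ∎

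### 4.2 The Hard Functions

We use Lupanov's theorem [8] (see [16, Chapter 1]): every function of $a$ variables has an AND/OR circuit of size at most $(1+O(\log a/a))\,2^a/a$.

**Lemma 11.** *Let $D$ be large and $p=\lceil\log D\rceil$. At least $2^D$ functions of $p$ variables have AND/OR circuits of size at most $(1+O(\log p/p))\,D/p$.*

*Proof.* Consider the functions whose truth table is zero after its first $D$ entries. Let $a=p-\lceil\log p\rceil$, so that $2^a\le2D/p$. Cut the truth table into pieces of length $2^a$. At most $\lceil D/2^a\rceil\le2p$ pieces are nonzero. Compute each of them by Lupanov's theorem, and select the right one with $O(p\log p)$ further gates. The total size is at most
$$(1+O(\log p/p))\,\frac{D+2^a}{a}+O(p\log p)=(1+O(\log p/p))\,\frac Dp .\qquad∎$$

*Proof of Theorem 9.* First let $s\le3n$, so that $M=4n$. The function $y\oplus\mathrm{NAND}(z_1,\dots,z_{n-1})$ has a circuit with $(n-2)+3=n+1$ gates. Part 1 of Lemma 10 gives $2^{DQC(f)}\ge4(n-1)$.

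Now let $s>3n$, so that $M=s+n$ and $s-n\ge 2s/3$. For a large constant $C_1$, put
$$D=\big\lfloor(1-C_1\varepsilon(s))(s-n)\log s\big\rfloor,\qquad p=\lceil\log D\rceil .$$
For large $n$ we have $s\le D\le s\log s\le2^n$, and hence $\log s\le p\le\min\{n,\,2\log s\}$. By Lemma 11 and the choice of $C_1$, there are $2^D$ functions of $p$ variables with circuits of size at most $s-n-3$.

Among them choose $g$ whose smallest verifier has the most query nodes, say $u$. Then $g$ is not constant, and Lemma 4 gives $u\log(32(p+u))\ge D$. Either $u>s$, or $p+u\le2s$ and $u\ge D/(\log s+6)$. In both cases
$$u\ge s-n-O(s\,\varepsilon(s)).$$

Let $m=n-p$ and $f(y,z)=g(y)\oplus\mathrm{NAND}(z_1,\dots,z_m)$, taking $f=g$ if $m=0$. This function has a circuit of size at most $s$, and $f(y,1^m)=g(y)$. By part 2 of Lemma 10, or trivially if $m=0$,
$$2^{DQC(f)}\ge u+2m\ge s+n-2p-O(s\,\varepsilon(s))=(1-O(\varepsilon(M)))\,M.\qquad∎$$

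Since DQC is an integer, Theorems 5 and 9 together give the main theorem.

## 5 Uniform Classes and Random Functions

### 5.1 Parity Is Hard to Beat

When the computation is uniform there is no wiring to store, and the tree only has to hold the inputs. For a language $A$, write $A_n$ for its characteristic function on inputs of length $n$. We encode SAT and TQBF in the usual way, as CNF and prenex CNF formulas whose variables are named by binary strings.

**Theorem 12.**

1. *If $A$ is SAT, TQBF, or any language in $\mathsf{DSPACE}(o(\sqrt n))$, then $DQC(A_n)\le\lceil\log n+o(1)\rceil+2$.*
2. *$\lceil\log(n-1)\rceil+2\le DQC(\mathrm{PARITY}_n)\le\lceil\log n+o(1)\rceil+2$.*
3. *If $A$ has logspace-uniform circuits of polynomial size $s=s(n)\ge n$, then*
$$DQC(A_n)\le\big\lceil\log\big(4n+O(s\,\varepsilon(s))\big)+o(1)\big\rceil .$$

*Proof.* For part 1, by Lemma 6 it suffices to give an $(o(n),0)$-lookup debate. For a language in $\mathsf{DSPACE}(o(\sqrt n))$, apply Lemma 3 with an empty transcript.

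An $n$-bit formula has $O(n/\log n)$ distinct variables. Indeed, only $O(\sqrt n)$ names are shorter than $\frac12\log n$ bits, and at most $2n/\log n$ longer names fit in the formula. Fix this many rounds, and let both provers write one bit in each. The $i$th variable, in order of first appearance, takes Bob's $i$th bit if it is existential and Alice's if it is universal. For SAT all variables are existential. A logarithmic-space referee rejects ill-formed inputs and otherwise evaluates the formula. Lemma 3 now applies with $t=O(n/\log n)$.

The upper bound in part 2 is a case of part 1. The lower bound is Lemma 10 with $m=n-1$. For part 3, apply Lemma 7 with an empty table, followed by Lemma 6. ∎

For $s\ge n\log n$, part 3 gives $\log s-\log\log s+\log\log\log s+O(1)$ queries. On uniform circuits, the saving over cross-examination is therefore unbounded.

An open problem of [2] describes two scenarios: either all of $\mathsf P$ has very small DQC, or DQC lower bounds can be used to prove circuit lower bounds. Establishing either one would separate complexity classes.

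**Corollary 13.**

1. *Fix $\delta>0$. If some $A\in\mathsf P$ has $DQC(A_n)>\lceil\log n+\delta\rceil+2$ for infinitely many $n$, then $\mathsf P\not\subseteq\mathsf{DSPACE}(o(\sqrt n))$. In particular, $\mathsf P\ne\mathsf{NC}$ and $\mathsf P\ne\mathsf L$. The same holds with $\mathsf{NP}$ in place of $\mathsf P$.*
2. *If every $A\in\mathsf P$ has $DQC(A_n)\le\log n+O(1)$, then $\mathsf P\ne\mathsf{PSPACE}$.*

*Proof.* Part 1 follows from Theorem 12, since uniform $\mathsf{NC}$ is contained in polylogarithmic space.

Part 2 is a diagonalisation in the style of Kannan [17]. By Lemma 4, only $2^{O(n^2\log n)}$ functions have DQC at most $2\log n$. So for large $n$, some assignment of values to the first $n^3$ inputs agrees with none of them. After unqueried bits are deleted, each such debate has a polynomial-size description and can be solved in polynomial space. The lexicographically first such assignment can therefore be found in polynomial space. Extending it by zeros defines a language in $\mathsf{PSPACE}$ whose DQC exceeds $2\log n$ for all large $n$. ∎

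**Implications for circuit lower bounds.** By Theorem 5, the bound $DQC(f)\ge\log n+6$ forces $\log M\ge\log n+5-o(1)$. It thus gives circuit size $(31-o(1))n$ over the full binary basis, where [2] derives $8n$. The long-standing explicit bounds are about $3.1n$ for the full basis [18] and $5n$ for AND/OR circuits [19], and stronger bounds have recently been reported (see, for example, the discussion in [20]). Whatever the record, Corollary 13 shows that reaching $\log n+6$ within $\mathsf P$ also requires a polynomial *space* lower bound for $\mathsf P$.

### 5.2 The Hardest Functions

Taking the table to be the whole truth table determines the worst case exactly for most $n$.

**Theorem 14.** *There is a constant $C'$ such that, for large $n$, every $f:\{0,1\}^n\to\{0,1\}$ satisfies*
$$DQC(f)\le n-\lfloor\log(n-C'\log n)\rfloor,$$
*and all but an $o(1)$ fraction of these functions satisfy*
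$$DQC(f)\ge n+1-\lceil\log n\rceil .$$
*The two bounds are equal unless $2^k<n<2^k+C'\log n$ for some integer $k$.*

*Proof.* A referee with space $O(n)$ can look up $x$ in the truth table of $f$. By Lemma 3, $f$ has an $(O(n^2),2^n)$-lookup debate. Let $C$ be the constant of Lemma 6, put $C'=C+2$, and let $\ell$ be the claimed upper bound. Then
$$\Big(1-\frac{C\log\ell}{\ell}\Big)2^\ell\;\ge\;\frac{2^n}{\ell}\cdot\frac{n-(C+1)\log n}{n-(C+2)\log n}\;\ge\;\frac{2^n}{\ell}\Big(1+\frac{\log n}{n}\Big).$$
This exceeds $2^n/\ell+O(n^2)$ for large $n$, so (1) holds.

A verifier of depth at most $n-\lceil\log n\rceil$ has at most $2^n/n$ query nodes. By Lemma 4, the logarithm of the number of functions with such a verifier is at most
$$\frac{2^n}{n}\,(n-\log n+6)=2^n-\Omega(2^n\log n/n).$$
This gives the lower bound.

Finally, let $2^k$ be the largest power of two strictly below $n$. If $n-C'\log n\ge2^k$, both bounds equal $n-k$. ∎

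## 6 Conclusion

The worst-case debate query complexity of size-$s$ circuits is $\lceil\log\max\{4n,s+n\}\pm o(1)\rceil$. Up to $s=3n$ the cost is set by access to the input. Beyond that point it is set by the information in the wiring. Evaluating the gates contributes only a lower-order term in both regimes. These results are asymptotic, and we have not optimised the input length at which the protocol overtakes plain cross-examination.

### Open Problems

**Protocols**

- **Few rounds.** Cross-examination needs only two messages, while our protocol uses a growing number. What replaces $\max\{4n,s+n\}$ when the number of messages is fixed?
- **Finite sizes.** Is there a simple protocol that saves even one query on every circuit of a practical size?

**Complexity Theory**

- **The remaining lengths.** Theorem 14 leaves two possible values when $n$ is just above a power of two. Where in that window does the value change?
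- **Monotone functions.** Lemma 10 charges each variable once for each direction in which it affects the function. A variable of a monotone function acts in only one direction. What is the exact worst case for monotone circuits of size $s$?
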